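\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}{Remark}

\def\E{\mathrm E}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{A short proof of long memory in the quadratic ARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We consider a stationary solution of $r_t=\zeta_t\sigma_t$,
$\sigma_t^2=c^2+(a+\sum_{j\ge1}b_jr_{t-j})^2$, with standardized i.i.d.\
$\zeta_t$, where $\E r_0^4<\infty$, $\sum b_j^2<1$ and
$b_j\sim\beta j^{d-1}$, $\beta>0$, $0<d<1/2$. Doukhan, Grublyt\.e and Surgailis
showed that for $a\ne0$ the covariance of $r_t^2$ decays as $t^{2d-1}$ and its
centered and normalized partial sums tend to a fractional Brownian motion. We
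give a short proof of their theorem, under the same assumptions and with the
same constants. The martingale projections of $r_t^2$ obey a finite linear
recursion, and a contraction argument shows that they are asymptotically linear
in $r_0$. Both assertions are derived from this one limit.
\end{quote}

\section{Introduction}

Let $\{\zeta_t,t\in\Z\}$ be i.i.d.\ r.v.'s with zero mean and unit variance. The
{\it quadratic ARCH} model of Doukhan, Grublyt\.e and Surgailis \cite{dgs} is the
conditionally heteroscedastic time series given by
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t=\sqrt{c^2+(a+X_t)^2},\qquad
X_t=\sum_{s<t}b_{t-s}r_s,
\end{equation}
with real parameters $a,c,b_j$. It is a counterpart, with nonnegative volatility,
of Robinson's \cite{rob} LARCH model $\sigma_t=a+X_t$. The long memory case
corresponds to
\begin{equation}\label{b}
b_j\sim\beta j^{d-1}\quad(0<d<1/2,\ \beta>0),\qquad
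B^2:=\sum_{j=1}^\infty b_j^2<1 .
\end{equation}

Giraitis, Robinson and Surgailis \cite{grs} obtained long memory of squared LARCH
returns from a Volterra expansion, and Berkes and Horv\'ath \cite{bh} studied
partial sums of more general functions of that process. For model \eqref{model},
the covariance decay and the invariance principle for $\{r_t^2\}$ form the main
result of (\cite{dgs}, Thm.~10). Grublyt\.e and \v Skarnulis \cite{gsk} used the
same method for a model with a lagged variance term. We know of no other proof.

The argument in \cite{dgs} writes $r_t^2-\E r_t^2$ as an AR($\infty$) process
whose input is $2aX_t$ plus a remainder containing a double series in
$r_{s_1}r_{s_2}$. The covariance and the two cross-covariances of the remainder
are estimated with the help of Rosenthal's inequality. The AR filter is then
inverted, and the coefficients of the inverse are bounded by an induction over
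convolution powers (\cite{dgs}, Lemma~12). Further estimates carry the covariance
and the partial sums through the inverse filter. Finally, an invariance principle
for $\{X_t\}$ is taken from Abadir et al.\ \cite{adgk}.

The present note works with a single sequence of r.v.'s: the change $D_t$ in the
forecast of $r_t^2$ caused by observing $r_0$. Under \eqref{b} and
$\E r_0^4<\infty$ we prove that
\begin{equation}\label{key}
t^{1-d}D_t\ \to\ \theta\beta r_0\quad\mbox{in }L^2,\qquad
\theta:=\frac{2a}{1-B^2}.
\end{equation}
By orthogonality, $\Cov(r_0^2,r_t^2)=\sum_{j\ge0}\E[D_jD_{j+t}]$, so that
\eqref{key} turns the covariance into a Riemann sum. No filter is inverted, and
no double series, cross-covariance estimate or Rosenthal inequality is needed.
The invariance principle is deduced directly from the martingale CLT and the
moment criterion for tightness. No result of \cite{dgs} or \cite{adgk} is used.

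The tools are known ones. Linearizing martingale projections under long memory
goes back to Ho and Hsing \cite{hh} and Wu \cite{wu}, who treated functions of
linear processes; see also (\cite{gsu}, Sec.~8). Projections are used in
\cite{dgs} to bound the double series, and our recursion \eqref{rec} can also be
obtained by projecting their AR($\infty$) equation. Dividing a convolution
equation by the expected rate and passing to the limit is a standard device for
Volterra difference equations, see Appleby, Gy\H ori and Reynolds \cite{agr}.
The use of the martingale CLT for moving averages is standard too
(\cite{ws}, \cite{adgk}). The simplification comes from projecting the whole of
$r_t^2$ first, and solving the equation asymptotically before any covariance is
computed.

The note is arranged as follows. Section~2 states the recursion for $D_t$.
Section~3 contains \eqref{key} and the long memory theorem (Theorem~\ref{long}).
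The proofs are given in Section~4.

\smallskip

{\it Notation.} We write $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$, $H:=d+1/2$, and put
$b_j:=0$ for $j\le0$. The letter $C$ stands for a finite constant that may change
from line to line, $\mathrm B(\cdot,\cdot)$ for the beta function, and $W_H$ for a
fractional Brownian motion with $\E W_H^2(\tau)=\tau^{2H}$. Weak convergence in
the Skorohod space is denoted by $\to_{D[0,1]}$.

\section{Stationary solution}

As in \cite{dgs}, an {\it $L^2$-solution} of \eqref{model} is a square integrable
process $\{r_t\}$, adapted to ${\cal F}_t:=\sigma(\zeta_s,s\le t)$, for which the
series $X_t$ converges in $L^2$ and \eqref{model} holds. Stationarity is meant in
the strict sense. Given a stationary $L^2$-solution, put
$$
\E_s\xi:=\E[\xi\,|\,r_u,u\le s],\qquad P_s:=\E_s-\E_{s-1},\qquad
D_t:=P_0r_t^2\quad(t\ge0).
$$
The $P_s$ are mutually orthogonal projections in $L^2$. Since $\zeta_t$ is
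independent of $(r_u,u<t)$,
\begin{equation}\label{cond}
\E_{t-1}r_t=0,\qquad \E_{t-1}r_t^2=\sigma_t^2,\qquad P_sX_t=b_{t-s}r_s .
\end{equation}

\begin{prop}\label{proprec}
Let $\{r_t\}$ be a stationary $L^2$-solution of \eqref{model} with
$\E r_0^4<\infty$. Then
\begin{equation}\label{rec}
D_t\ =\ 2b_tr_0(a+\E_{-1}X_t)+\sum_{s=0}^{t-1}b_{t-s}^2D_s,\qquad t\ge1,
\end{equation}
and $\|r_0\,\E_{-1}X_t\|_2\to0$ as $t\to\infty$.
\end{prop}

\section{Strong dependence}

Under \eqref{b}, the free term in \eqref{rec} behaves as $2a\beta t^{d-1}r_0$. The
kernel $b_j^2$ decays faster and has total mass $B^2<1$. The next proposition
says that in the limit it only contributes the factor $1/(1-B^2)$.

\begin{prop}\label{propkey}
Let $\{r_t\}$ be a stationary $L^2$-solution of \eqref{model} with
$\E r_0^4<\infty$, and let \eqref{b} hold. Then \eqref{key} holds as
$t\to\infty$.
\end{prop}

From it we obtain the theorem of Doukhan, Grublyt\.e and Surgailis.

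\begin{theo}[\cite{dgs}, Thm.~10]\label{long}
Let $\{r_t\}$ be a stationary $L^2$-solution of \eqref{model} with
$\E r_0^4<\infty$, and let \eqref{b} hold. Then
\begin{equation}\label{cov}
\lim_{t\to\infty}t^{1-2d}\,\Cov(r_0^2,r_t^2)\ =\ \kappa_1^2\ :=\
\Big(\frac{2a\beta}{1-B^2}\Big)^2\mathrm B(d,1-2d)\,\E r_0^2
\end{equation}
and, with $\kappa_2^2:=\kappa_1^2/(d(1+2d))$,
\begin{equation}\label{fclt}
S_n(\tau):=n^{-H}\sum_{t=1}^{[n\tau]}(r_t^2-\E r_t^2)\ \to_{D[0,1]}\
\kappa_2W_H(\tau),\qquad n\to\infty .
\end{equation}
\end{theo}

The case $a=0$ is included, both limits then being zero. The condition
$\E\zeta_0^4<\infty$, also listed in \cite{dgs}, does not have to be assumed
separately.

\begin{rem}{\rm
The proof never uses the sign of $\sigma_t$. Therefore
Proposition~\ref{propkey} and Theorem~\ref{long} also hold for a stationary
$L^2$-solution of the LARCH equations, under \eqref{b} and $\E r_0^4<\infty$.}
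\end{rem}

\begin{rem}{\rm
The leverage function $h_t:=\E[r_t^2r_0]$ equals $\E[D_tr_0]$, because
$r_0=P_0r_0$. Under the conditions of Theorem~\ref{long}, \eqref{key} thus gives
$t^{1-d}h_t\to\theta\beta\,\E r_0^2$. For the LARCH model, the decay of $h_t$ was
studied in \cite{glrs}.}
\end{rem}

\section{Proofs}

The $\sigma$-field $\bigcap_s\sigma(r_u,u\le s)\subset\bigcap_s{\cal F}_s$ is
trivial by Kolmogorov's zero-one law. Hence, by backward martingale convergence,
\begin{equation}\label{tail}
\lim_{s\to-\infty}\|\E_s\xi-\E\xi\|_p=0\qquad\mbox{for all }\xi\in L^p,\
1\le p<\infty .
\end{equation}

\medskip

\noi{\it Proof of Proposition \ref{proprec}.} We have $X_0\in L^4$, since
$(a+X_0)^2\le\sigma_0^2=\E_{-1}r_0^2\in L^2$. By the Cauchy--Schwarz inequality,
stationarity and \eqref{tail},
$$
\|r_0\,\E_{-1}X_t\|_2\le\|r_0\|_4\,\|\E_{-t-1}X_0\|_4\to0 .
$$
Fix $t\ge1$ and put $M_s:=a+\E_sX_t$, so that $M_{t-1}=a+X_t$ and
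$M_s-M_{s-1}=b_{t-s}r_s$. Summing the differences $M_s^2-M_{s-1}^2$ gives
$$
\sigma_t^2=c^2+M_{-1}^2+\sum_{s=0}^{t-1}\big(2b_{t-s}r_sM_{s-1}+b_{t-s}^2r_s^2\big),
$$
with all terms in $L^2$. Apply $P_0$ and use \eqref{cond}. The left-hand side
becomes $P_0\E_{t-1}r_t^2=D_t$. On the right, $P_0$ annihilates $c^2+M_{-1}^2$ and
the martingale differences $r_sM_{s-1}$, $s\ge1$, and leaves $r_0M_{-1}$
unchanged. This is \eqref{rec}. \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{propkey}.} For $G_t:=t^{1-d}D_t$, $t\ge1$,
equation \eqref{rec} reads
\begin{equation}\label{G}
G_t=F_t+\sum_{0<s<t}w_{t,s}G_s,\qquad w_{t,s}:=b_{t-s}^2(t/s)^{1-d},
\end{equation}
where, by \eqref{b} and Proposition~\ref{proprec},
$$
F_t:=t^{1-d}b_t\big(2r_0(a+\E_{-1}X_t)+b_tD_0\big)\ \to\ 2a\beta r_0
\quad\mbox{in }L^2 .
$$
As $t\to\infty$, the weights satisfy
\begin{equation}\label{w}
w_{t,s}\to0\quad\mbox{for each fixed }s,\qquad
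w_t:=\sum_{0<s<t}w_{t,s}\to B^2 .
\end{equation}
Indeed, $w_{t,s}=O(t^{d-1})$ for fixed $s$, and the inequality
$t^{1-d}\le s^{1-d}+(t-s)^{1-d}$ yields
$$
0\le w_t-\sum_{0<s<t}b_{t-s}^2\le C\sum_{0<s<t}(t-s)^{d-1}s^{d-1}
\le Ct^{d-1}\sum_{0<s\le t/2}s^{d-1}\le Ct^{2d-1}\to0 .
$$
The r.v.\ $G:=\theta\beta r_0$ solves the limiting equation $G=2a\beta r_0+B^2G$.
Subtracting it from \eqref{G}, we find that $e_t:=\|G_t-G\|_2$ satisfies
\begin{equation}\label{e}
e_t\le\epsilon_t+\sum_{0<s<t}w_{t,s}e_s,\qquad
\epsilon_t:=\|F_t-2a\beta r_0+(w_t-B^2)G\|_2\to0 .
\end{equation}
Since $B^2<1$, we have $\epsilon_t+w_t\le1$ for all large $t$, and for such $t$
\eqref{e} gives $e_t\le\max(1,e_1,\dots,e_{t-1})$. Thus $\{e_t\}$ is bounded. By
\eqref{w} and \eqref{e}, $L:=\limsup_te_t\le B^2\sup_{s>N}e_s$ for every $N$.
Letting $N\to\infty$ gives $L\le B^2L$, whence $L=0$. \hfill$\Box$

\bigskip

The following lemma is the usual covariance computation for a long memory moving
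average, with projections in place of the coefficients.

\begin{lem}\label{lem}
Let $y_t=f(r_t,r_{t-1},\dots)$ with $f$ measurable and $\E y_0^2<\infty$. Assume
that $t^{1-d}P_0y_t\to g$ in $L^2$, and put $K:=\mathrm B(d,1-2d)\,\E g^2$. Then
$$
t^{1-2d}\,\Cov(y_0,y_t)\to K,\qquad
n^{-2H}\,\Var\Big(\sum_{t=1}^ny_t\Big)\to\frac{K}{d(1+2d)} .
$$
\end{lem}

\noi{\it Proof.} Let $u_j:=P_0y_j$. By \eqref{tail},
$y_t-\E y_t=\sum_{s\le t}P_sy_t$ in $L^2$. Orthogonality and stationarity give
$\Cov(y_0,y_t)=\sum_{j\ge0}\E[u_ju_{j+t}]$. The term $j=0$ is $O(t^{d-1})$, so
$$
t^{1-2d}\,\Cov(y_0,y_t)=O(t^{-d})+\int_0^\infty
\E\big[t^{1-d}u_{\lceil tx\rceil}\cdot t^{1-d}u_{t+\lceil tx\rceil}\big]\,
\mathrm dx .
$$
The integrand tends to $x^{d-1}(1+x)^{d-1}\E g^2$. Its absolute value is at most
$Cx^{d-1}(1+x)^{d-1}$, since $\|u_j\|_2\le Cj^{d-1}$ for $j\ge1$. As
$\int_0^\infty x^{d-1}(1+x)^{d-1}\mathrm dx=\mathrm B(d,1-2d)$, the first limit
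follows by dominated convergence. It implies the second one, because the variance
equals $\sum_{|t|<n}(n-|t|)\Cov(y_0,y_t)$ and
$2\int_0^1(1-x)x^{2d-1}\mathrm dx=1/(d(1+2d))$. \hfill$\Box$

\bigskip

For \eqref{fclt} we use two classical results, in the following form.

\smallskip

\noi(M) (McLeish \cite{mcl}, Thm.~2.3.) For each $n$, let $\{\xi_{n,s}\}$ be a
finite martingale difference sequence. If $\E\max_s\xi_{n,s}^2\to0$ and
$\sum_s\xi_{n,s}^2$ tends in probability to a constant $v>0$, then
$\sum_s\xi_{n,s}$ converges in law to $N(0,v)$.

\smallskip

\noi(T) (Billingsley \cite{bil}, Thm.~15.6.) Let the finite-dimensional
distributions of processes $S_n$ in $D[0,1]$ converge to those of a continuous
process $S$. If, for some $q>1$,
$$
\E\big[|S_n(\tau_2)-S_n(\tau_1)|\,|S_n(\tau_3)-S_n(\tau_2)|\big]
\le C(\tau_3-\tau_1)^q
$$
for all $n$ and $0\le\tau_1\le\tau_2\le\tau_3\le1$, then $S_n\to_{D[0,1]}S$.

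\bigskip

\noi{\it Proof of Theorem \ref{long}.} By Proposition~\ref{propkey},
Lemma~\ref{lem} applies to $y_t=r_t^2$ with $g=\theta\beta r_0$. This proves
\eqref{cov}.

\smallskip

{\it Reduction to $\{X_t\}$.} Since $P_0X_t=b_tr_0$, the lemma also applies to
$y_t=\theta X_t$ with the same $g$, and to $y_t=r_t^2-\theta X_t$ with $g=0$.
Writing $L_n(\tau):=\theta n^{-H}\sum_{t=1}^{[n\tau]}X_t$, we get for
$\tau,\tau'\in[0,1]$
\begin{equation}\label{red}
\|S_n(\tau)-L_n(\tau)\|_2\to0,\qquad
\|L_n(\tau)-L_n(\tau')\|_2^2\to\kappa_2^2|\tau-\tau'|^{2H}.
\end{equation}
As $L_n(0)=0$, the covariances of $L_n$ converge to those of $\kappa_2W_H$.

\smallskip

{\it Finite-dimensional distributions.} Consider a finite linear combination
$T_n:=\sum_i\lambda_iL_n(\tau_i)$ and let $v:=\lim\E T_n^2$. By \eqref{red} and
the Cram\'er--Wold device, it is enough to show that $T_n\to N(0,v)$ in law. This
is trivial for $v=0$, so let $v>0$. We have
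$$
T_n=\sum_{s<n}\alpha_{n,s}r_s,\qquad
\alpha_{n,s}:=\theta n^{-H}\sum_i\lambda_i\sum_{t=1}^{[n\tau_i]}b_{t-s},
$$
where
$$
\E r_0^2\sum_s\alpha_{n,s}^2=\E T_n^2\to v,\qquad
\sup_s|\alpha_{n,s}|\le Cn^{-H}\sum_{j=1}^nj^{d-1}\le Cn^{-1/2}.
$$
Hence the martingale differences $\xi_{n,s}:=\alpha_{n,s}r_s$ satisfy
$\E\sum_s\xi_{n,s}^2\to v$ and
$\E\sup_s\xi_{n,s}^4\le\E r_0^4\sum_s\alpha_{n,s}^4\le C/n$. Treating the pairs
$|s-u|\le\sqrt n$ and $|s-u|>\sqrt n$ separately, and using \eqref{cov} for the
latter, we also obtain
$$
\Var\Big(\sum_s\xi_{n,s}^2\Big)
=\sum_{s,u}\alpha_{n,s}^2\alpha_{n,u}^2\Cov(r_s^2,r_u^2)
\le Cn^{-1/2}+Cn^{d-1/2}\to0 .
$$
Choose $k_n$ with $\sum_{s<-k_n}\alpha_{n,s}^2\le1/n$. Dropping the terms $s<-k_n$
changes $T_n$ and $\sum_s\xi_{n,s}^2$ by $o(1)$ in $L^1$, and (M) gives
$T_n\to N(0,v)$.

\smallskip

{\it Tightness.} By Lemma~\ref{lem}, $\Var(\sum_{t=1}^mr_t^2)\le Cm^{2H}$ for all
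$m\ge1$. By stationarity and the Cauchy--Schwarz inequality, the expectation in
(T) is at most $C(([n\tau_3]-[n\tau_1])/n)^{2H}$. If $\tau_3-\tau_1\ge1/n$, this
does not exceed $C(\tau_3-\tau_1)^{2H}$. If $\tau_3-\tau_1<1/n$, one of the two
increments vanishes. Thus (T) applies with $q=2H>1$, and \eqref{fclt} follows.
\hfill$\Box$

\end{document}
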